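# On the Hidden Monotonicity of Optimizing Persistent-Homology-Based Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a loss built from persistent homology is not a descent method. A step can change the persistence pairing, and the loss can bounce back forever. We ask whether this oscillation can be separated from the progress of the algorithm. When the parameters are the $n$ filter values themselves, it can. We give one explicit map, the *shadow*, such that the shadows of consecutive iterates always admit the same pairing, whatever the complex and the loss. Along the shadows the loss decreases, up to an error cubic in the step size. For losses without a diagram matching, it follows that unmodified gradient descent, deterministic or stochastic, comes within $\delta$ of a point with a Clarke subgradient of norm at most $\epsilon$ in $\mathrm{poly}(n,1/\delta,1/\epsilon)$ iterations. For losses with a matching, gradient descent reaches Goldstein stationarity at the same rate once the matching is computed on the shadow. Our step size threshold, of order $\delta/n$, is sharp.

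## 1 Introduction

Losses based on persistent homology steer a scalar function toward a prescribed topology. They are used in denoising, segmentation and shape analysis; see [4] for a survey. The usual way to minimize them is to compute the persistence pairing, take a gradient step with the pairing frozen, and repeat.

Zhang, Yao, Wang and Chen [18] isolated the difficulty with this procedure. The step lowers the frozen loss, but recomputing the combinatorial configuration can raise it again, and they point out that the oscillation might make convergence exponentially slow. They proposed a regularized topology-aware loss and sought to make each rebound smaller than the preceding decrease. This cannot be done in general. In Section 5 we give a four-vertex example in which every rebound cancels the whole decrease, however small the step.

Other analyses do not give a polynomial bound for this procedure. Carrière et al. [3], building on [8], prove asymptotic convergence without a rate. Leygonie et al. [13] obtain a rate for a different algorithm, which needs one gradient for each vertex order occurring near the iterate. There can be $n!$ such orders. Chzhen and Schechtman [5] treat the plain method on semialgebraic functions. They bound the mean squared gradient along nearby strata after $T$ steps by $O(T^{-2/(3R+8)})$, where $R=n-1$ for the stratification by vertex orders. The Moreau envelope analysis of [7] needs weak convexity, which persistence losses generally lack. For general Lipschitz functions, specially designed randomized methods find Goldstein stationary points efficiently [17]. Deterministic methods need exponential time [11], and no method efficiently gets near a point with a small subgradient [12].

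In this paper we ask: *is there a way of reading the iterates under which the change of pairing costs nothing?* We show that there is, and that it amounts to one isotonic regression. This yields polynomial iteration bounds for plain gradient descent, with one persistence computation per step. To our knowledge they are the first such bounds for this class of losses.

Two restrictions apply. We treat filters with one free parameter per vertex, the setting of [13], and not the general networks allowed in [18]. Also, if the loss contains a diagram matching, our algorithm computes it at a slightly displaced point. For the other losses the algorithm is unchanged.

## 2 Background: Persistence, Chambers and Stationarity

We write $x(v)$ for the coordinates of $x\in\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm. Throughout, $n\ge4$. See [10] for persistent homology and [6] for nonsmooth analysis.

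**Filters and diagrams.** Fix a simplicial complex on the vertices $1,\dots,n$. A parameter $W\in\mathbb R^n$ defines the filter $f_W(v)=\varsigma(W(v))$, where $\varsigma$ is a fixed smooth nondecreasing function, such as the identity or a sigmoid. Each simplex takes the largest value of its vertices. The sublevel sets have a persistence diagram $\mathrm{Dgm}(f_W)$. Infinite bars are discarded unless stated otherwise.

**Chambers and pairings.** A total order $\pi$ of the vertices has a closed convex *chamber*
$$C_\pi=\{x : x(u)\le x(v)\text{ whenever }u<_\pi v\}.$$
Order the simplices by their $\pi$-last vertex and then by dimension. This order is compatible with $f_W$ for every $W\in C_\pi$. Matrix reduction therefore gives a single list $\mathcal P_\pi$ of birth and death vertices $(b,d)$, with $b<_\pi d$, such that $\mathrm{Dgm}(f_W)$ consists of the diagonal and the points $(f_W(b),f_W(d))$. This holds on all of $C_\pi$, *including its boundary*.

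**Stationarity.** Let $\partial G$ be the Clarke subdifferential of a Lipschitz function $G$. It has convex values and a closed graph. A point $W$ is

- *$(\delta,\epsilon)$-near-stationary* if some $y$ with $\|y-W\|_\infty\le\delta$ has a subgradient $g\in\partial G(y)$ with $\|g\|\le\epsilon$;
- *$(\delta,\epsilon)$-Goldstein stationary* if some convex combination of subgradients at such points $y$ has norm at most $\epsilon$.

The first property implies the second.

## 3 Main Result: Descent Along the Shadow

Our leading example is the regularized topology-aware loss of [18],
$$G=L_{supv}+\lambda_{topo}L_{topo}+\lambda_{reg}\mathrm{TotPers}_k. \tag{1}$$
Here $L_{supv}$ is smooth, and $\mathrm{TotPers}_k$ is the sum of the $k$-th powers of the bar lengths. The term $L_{topo}$ is the least total squared distance over injections of a finite target diagram into $\mathrm{Dgm}(f_W)$.

Freezing an order $\pi$ and a matching $\gamma$ gives a smooth function $G_{\pi,\gamma}$, which we call a *branch*. On $C_\pi$ we have $G=\min_\gamma G_{\pi,\gamma}$. A loss is *matching-free* if it has one branch per chamber. This covers total persistence, any sum over the bars of a smooth function vanishing on the diagonal, and any smooth function of such sums and of $W$. Losses based on smooth persistence images or kernels are of this kind.

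### 3.1 The shadow and why it works

A rebound can occur when consecutive iterates lie in different chambers. We remove it by collapsing a neighbourhood of each wall onto that wall, for all walls at once.

**Definition 1 (Shadow).** Let $\Omega(z)=\sum_{u<v}|z(u)-z(v)|$. The shadow of $x$ at scale $\mu>0$ is
$$P_\mu(x)=\arg\min_z\ \tfrac12\|z-x\|^2+\mu\,\Omega(z).$$

The map itself is known. It is the proximal map of the clustered lasso penalty [14], and it is closely related to soft sorting [2]. To compute it, sort $x$ increasingly, subtract $\mu(2i-n-1)$ from the $i$-th entry, and apply isotonic regression. This takes $O(n\log n)$ time [14].

We use two of its properties. First, values that are close enough to swap in one step are already equal in the shadow. The old pairing therefore remains exact for the new shadow. Second, $P_\mu$ is a monotone operator, so the shadow never moves against the step. The first property resembles the convex-set condition that Dupuis and Ishii [9] use for reflected processes.

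### 3.2 The algorithm and its convergence rate

Call $\gamma$ *active* at $z\in C_\pi$ if $z$ is a limit of interior points of $C_\pi$ at which $\gamma$ is optimal. In other words, $\gamma$ is optimal at $z$, with ties broken by an infinitesimal move into the chamber. An active matching exists because there are finitely many matchings.

> **Algorithm 1.** Input: $W_0$, a step size $\eta$ and a scale $\mu$. For $t=0,1,2,\dots$:
> 1. Choose $\pi_t$ with $W_t\in C_{\pi_t}$ and compute its pairing.
> 2. Put $z_t=P_\mu(W_t)$, and choose a matching $\gamma_t$ for this pairing that is active at $z_t$.
> 3. With $G_t=G_{\pi_t,\gamma_t}$, set $W_{t+1}=W_t-\eta\nabla G_t(W_t)$.

For a matching-free loss, line 2 has no effect. The algorithm is then plain gradient descent, and the shadow appears only in the analysis.

**Theorem 1 (Main Theorem, Informal).** *Along Algorithm 1, $G(z_t)$ decreases up to an error of $O(\eta^3)$ per step. With a suitable constant step size, at least half of the first $O(n^2/(\delta\epsilon^2)+n^{5/2}/\epsilon^3)$ iterates are $(\delta,\epsilon)$-Goldstein stationary. For a matching-free loss they are $(\delta,\epsilon)$-near-stationary.*

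Taking $\delta=\epsilon$ gives $\epsilon^2=O(T^{-2/3})$, with a constant polynomial in $n$. The corresponding exponent in [5] is $2/(3n+5)$, and that bound controls only the component of a subgradient along a stratum.

## 4 The Main Theorem in Full

We make two assumptions on $G:\mathbb R^n\to\mathbb R$.

- **A1.** $G$ is bounded below. On each $C_\pi$ it is the minimum of finitely many $C^1$ branches $G_{\pi,\gamma}$.
- **A2.** On $C_\pi$, each $\nabla G_{\pi,\gamma}$ is $L$-Lipschitz and satisfies $\|\nabla G_{\pi,\gamma}\|_\infty\le M$.

Fix $\delta>0$ and $0<\epsilon\le\sqrt nM$. For larger $\epsilon$, every point is stationary in both senses. Put
$$\Delta=G(W_0)-\inf G+nM\delta,\qquad \mu_0=\min\Big\{\frac{\delta}{2n},\ \frac{\epsilon}{50n^{5/2}L}\Big\},\qquad \Lambda=\max\Big\{1,\frac{n^2\mu}{\delta}\Big\}.$$

**Theorem 2.** *Assume A1 and A2, and run Algorithm 1 with $\mu=\eta M\le\mu_0$.*

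*(a) For every $t$, we have $\|W_t-z_t\|_\infty\le(n-1)\eta M$ and*
$$G(z_{t+1})\le G(z_t)-\frac{\|z_{t+1}-z_t\|^2}{2\eta}+n^3L^2M^2\eta^3 .$$

*(b) If $T\ge1300\,\Lambda^2\Delta/(\eta\epsilon^2)$, then at least half of $W_0,\dots,W_{T-1}$ are $(\delta,\epsilon)$-Goldstein stationary. If $G$ is matching-free, they are $(\delta,\epsilon)$-near-stationary.*

*In particular, for $\eta M=\min\{\delta/n^2,\mu_0\}$ it suffices to take*
$$T=O\Big(\frac{n^2M\Delta}{\delta\epsilon^2}+\frac{n^{5/2}LM\Delta}{\epsilon^3}\Big).$$

The proof uses a sequence of lemmas. The first, proved in Appendix A, shows that the theorem applies to (1), with constants that do not depend on the size of the target diagram.

**Lemma 1.** *Suppose that $|\varsigma|,|\varsigma'|,|\varsigma''|\le1$, that the target points lie in $[-1,1]^2$, and that $k=1$ or $k\ge2$. Let each vertex lie in at most $N$ simplices. Let $L_{supv}$ be bounded below, with partial derivatives bounded by $\ell_1$ and an $\ell_2$-Lipschitz gradient. Then (1) satisfies A1 and A2 with*
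$$M=\ell_1+N(4\lambda_{topo}+k2^{k-1}\lambda_{reg}),\qquad L=\ell_2+N(6\lambda_{topo}+k^22^{k-1}\lambda_{reg}).$$

We record two consequences of A1 and A2.

**Fact 1.** $|G(x)-G(y)|\le M\|x-y\|_1$. This holds within each chamber, and the walls cut a segment into finitely many pieces.

**Fact 2.** If $\gamma$ is active at $z\in C_\pi$, then $G_{\pi,\gamma}(z)=G(z)$ and $\nabla G_{\pi,\gamma}(z)\in\partial G(z)$. Indeed, at an interior point $y$ where $\gamma$ is optimal, $G_{\pi,\gamma}-G$ has a local minimum of value zero. Hence $\nabla G_{\pi,\gamma}(y)\in\partial G(y)$, and we let $y\to z$. For a matching-free loss, this applies at every point of $C_\pi$.

**Lemma 2 (The Shadow Stays in the Chamber).** *Let $z=P_\mu(x)$ and $z'=P_\mu(x')$.*

1. *If $x$ is within $\ell_\infty$-distance $\mu$ of $C_\pi$, then $z\in C_\pi$.*
2. *$\|x-z\|_\infty\le(n-1)\mu$.*
3. *$\langle x-x',z-z'\rangle\ge\|z-z'\|^2$.*

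*Proof.* The optimality condition $x-z\in\mu\,\partial\Omega(z)$ reads
$$x(u)-z(u)=\mu\sum_{w\ne u}s_{uw}, \tag{2}$$
where $s_{uw}=-s_{wu}\in[-1,1]$, and $s_{uw}=1$ whenever $z(u)>z(w)$. This gives item 2. Item 3 is the monotonicity of $\partial\Omega$.

For item 1, suppose $z(u)>z(v)$. Every other vertex $w$ has $z(w)<z(u)$ or $z(w)>z(v)$. Thus $s_{uw}=1$ or $s_{vw}=-1$, and in either case $s_{uw}\ge s_{vw}$. Since $s_{uv}-s_{vu}=2$, equation (2) gives
$$x(u)-x(v)\ge z(u)-z(v)+2\mu>2\mu .$$
If $u<_\pi v$, the hypothesis gives $x(u)-x(v)\le2\mu$. Hence $z(u)\le z(v)$. ∎

No map satisfying item 1 can improve on item 2, because it must send $(2\mu,4\mu,\dots,2n\mu)$ to a constant vector.

The next definition lets us treat several variants of the algorithm together.

**Definition 2 (Run).** A *run* consists of points $x_t$, their shadows $z_t=P_\mu(x_t)$, and branches $G_t=G_{\pi_t,\gamma_t}$. We require that $x_t$ and $x_{t+1}$ lie within $\ell_\infty$-distance $\mu$ of $C_{\pi_t}$, and that $\gamma_t$ is active at $z_t$. The *errors* $e_t$ of the run are defined by
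$$x_{t+1}=x_t-\eta(h_t+e_t),\qquad h_t=\nabla G_t(z_t).$$

**Lemma 3 (No Rebound).** *If $\eta L\le1/2$, every run satisfies*
$$G(z_{t+1})\le G(z_t)-\frac{\|z_{t+1}-z_t\|^2}{2\eta}+\eta\|e_t\|^2 .$$

*Proof.* By Lemma 2(1), both $z_t$ and $z_{t+1}$ lie in the convex set $C_{\pi_t}$. Hence $G(z_{t+1})\le G_t(z_{t+1})$, while $G(z_t)=G_t(z_t)$ by Fact 2. Put $v_t=(z_t-z_{t+1})/\eta$. Lemma 2(3) gives $\langle h_t+e_t,v_t\rangle\ge\|v_t\|^2$. By A2,
$$G(z_{t+1})-G(z_t)\le-\eta\langle h_t,v_t\rangle+\tfrac12L\eta^2\|v_t\|^2\le-\tfrac34\eta\|v_t\|^2+\eta\|e_t\|\|v_t\| .$$
Finally, $\|e_t\|\|v_t\|\le\|e_t\|^2+\frac14\|v_t\|^2$. ∎

**Lemma 4 (A Common Point).** *Let $z_s,\dots,z_{s+m}$ satisfy $\sum_t\|z_{t+1}-z_t\|\le\rho$. There is a point $y$, with $\|y-z_t\|_\infty\le\sqrt n\rho/2$ for all these $t$, that lies in every chamber containing one of the $z_t$.*

*Proof.* Let $I_v=[\min_tz_t(v),\max_tz_t(v)]$. The lengths of these intervals sum to at most $\sum_t\|z_{t+1}-z_t\|_1\le\sqrt n\rho$. Let $y(v)$ be the midpoint of the connected component of $\bigcup_wI_w$ that contains $I_v$. This gives the distance bound. If $z_t(u)\le z_t(v)$, the component of $u$ equals that of $v$ or lies to its left. Hence $y(u)\le y(v)$. ∎

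**Lemma 5 (A Slow Shadow Implies Stationarity).** *Let $\eta M\le\mu\le\mu_0$ and $T\ge1300\Lambda^2\Delta/(\eta\epsilon^2)$. Consider a run $x_0=W_0,x_1,\dots,x_T$ with all $\|e_t\|\le\epsilon/(50\Lambda)$. For at least half of the indices $r<T$, every $W$ with $\|W-x_r\|_\infty\le\mu$ is $(\delta,\epsilon)$-Goldstein stationary. If $G$ is matching-free, every such $W$ is $(\delta,\epsilon)$-near-stationary.*

*Proof.* Put
$$D=n^{3/2}\mu,\qquad a=\frac{\epsilon}{9\Lambda},\qquad m=\Big\lceil\frac{8D}{\eta\epsilon}\Big\rceil .$$
By Lemma 2(2), $\|x_t-z_t\|\le D$. Since $\epsilon\le\sqrt nM$, we have $D\ge\eta\epsilon$, so $m\le9D/(\eta\epsilon)$. Also $\Delta\ge nM\delta\ge2\epsilon D$, so $T\ge4m$. Finally, $\eta L\le\mu_0L/M\le1/2$.

*The shadow is slow in most windows.* Fact 1 gives $G(z_0)-\inf G\le\Delta$. With $v_t$ as above, summing Lemma 3 yields
$$\sum_{t<T}\|v_t\|^2\le\frac{2\Delta}{\eta}+\frac{2T\epsilon^2}{2500\Lambda^2}\le\Big(\frac{162}{1300}+\frac{162}{2500}\Big)Ta^2\le\frac{Ta^2}{4}.$$
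Cut the indices into consecutive windows of length $m$, leaving fewer than $T/4$ indices over. Call a window $I$ *slow* if $\sum_{t\in I}\|v_t\|^2\le ma^2$. The other windows cover at most $T/4$ indices, so the slow ones cover at least $T/2$.

*The gradients cancel in a slow window.* Let $I=\{s,\dots,s+m-1\}$ be slow. By Cauchy–Schwarz,
$$\rho:=\sum_{t\in I}\|z_{t+1}-z_t\|\le m\eta a\le\frac D\Lambda\le\frac{\delta}{\sqrt n}.$$
We have $\eta\sum_{t\in I}(h_t+e_t)=x_s-x_{s+m}$, and this vector has norm at most $\rho+2D$. Therefore
$$\Big\|\frac1m\sum_{t\in I}h_t\Big\|\le a+\frac{2D}{m\eta}+\frac{\epsilon}{50}\le\frac\epsilon9+\frac\epsilon4+\frac\epsilon{50}<\frac\epsilon2. \tag{3}$$
Let $r\in I$ and $\|W-x_r\|_\infty\le\mu$. Then $\|W-z_r\|_\infty\le n\mu\le\delta/2$. For $t\in I$ we also have $\|z_r-z_t\|_\infty\le\rho\le\delta/2$. Since $h_t\in\partial G(z_t)$ by Fact 2, inequality (3) shows that $W$ is Goldstein stationary.

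*The gradients can be moved to one point.* Suppose $G$ is matching-free, and take $y$ from Lemma 4. Then $\|W-y\|_\infty\le\delta/2+\sqrt n\rho/2\le\delta$. For each $t\in I$ we have $y\in C_{\pi_t}$, so $\nabla G_t(y)\in\partial G(y)$. Moreover,
$$\|\nabla G_t(y)-h_t\|\le Ln\rho/2\le LnD/2\le\epsilon/100 .$$
The average of the vectors $\nabla G_t(y)$ lies in $\partial G(y)$, and by (3) its norm is less than $\epsilon$. ∎

*Proof of Theorem 2.* We have $W_t\in C_{\pi_t}$ and $\|W_{t+1}-W_t\|_\infty\le\eta M=\mu$. Thus $x_t=W_t$ is a run. Its errors are $e_t=\nabla G_t(W_t)-\nabla G_t(z_t)$, so $\|e_t\|\le Ln^{3/2}\mu$. Lemmas 2 and 3 give (a). Since $\mu\le\mu_0$, we have $\Lambda\le n$ and $\|e_t\|\le\epsilon/(50n)$. Lemma 5 gives (b). ∎

**Remark 1.** Each branch changes by at most $n^2M^2\eta$ between $W_t$ and $z_t$. So Algorithm 1 takes the same step as the algorithm of [18] whenever the best matching at $W_t$ beats all others by more than $2n^2M^2\eta$.

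**Remark 2.** The subgradients in (3) are taken within Euclidean distance $2n^{3/2}\mu$ of $W$. Theorem 2 therefore also covers the Euclidean form of Goldstein stationarity.

The same lemmas give two further results, proved in Appendix B. The first concerns unmodified stochastic gradient descent.

**Theorem 3.** *Let $G$ be matching-free and satisfy A1 and A2. Let $W_{t+1}=W_t-\eta(\nabla G_t(W_t)+\xi_t)$, where $\xi_t$ has mean zero given the past and $\|\xi_t\|_\infty\le M$. Given $T$ and $p\in(0,1)$, set*
$$\mu=\min\Big\{\frac{\delta}{n^2},\mu_0\Big\},\qquad \eta=\frac{\mu\epsilon}{201\sqrt nM^2\ln(2nT/p)} .$$
*If $T\ge1300\Delta/(\eta\epsilon^2)$, then with probability at least $1-p$, at least half of $W_0,\dots,W_{T-1}$ are $(\delta,\epsilon)$-near-stationary. Up to logarithmic factors, it suffices that $T$ be of order*
$$\frac{n^{5/2}M^2\Delta}{\delta\epsilon^3}+\frac{n^3LM^2\Delta}{\epsilon^4}.$$

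The second gives the monotone behaviour sought in [18], with a step size that does not depend on the accuracy.

**Theorem 4.** *Assume A1 and A2, and let $\eta L\le1/2$ and $\mu=\eta M$. In line 3 of Algorithm 1, replace $\nabla G_t(W_t)$ by $\nabla G_t(z_t)$. Then $G(z_t)$ never increases, and every accumulation point $z^*$ of $(z_t)$ satisfies $0\in\partial G(z^*)$.*

## 5 Examples

In this section $\varsigma$ is the identity on the values that occur.

**A rebound that never shrinks.** Take the path on four vertices, homology in degree 0, and the loss (1) with $\lambda_{topo}=\lambda_{reg}=1$ and the single target point $(0,\frac12)$. Put $c=k2^{1-k}$. For small $\eta$, start at
$$W_0=\big(-\tfrac12,\ \tfrac12,\ \tfrac12-\tfrac{\eta c}{2},\ 0\big).$$
Let $L_{supv}(x)=c\,\big(x(4)-\frac12x(2)-\frac12x(3)\big)$ in a fixed neighbourhood of these points, smoothly cut off outside it. The only finite bar is $(x(4),\max\{x(2),x(3)\})$, and at $W_0$ it equals the target. The gradient is $(0,\frac c2,-\frac c2,0)$, so each step exchanges the two middle values.

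The frozen loss falls by $\eta c^2/2+O(\eta^2)$ at every step, while the true loss is constant. The algorithm of [18] stops when the frozen loss changes by at most a tolerance $\tau$. Theorem 2 of [18] permits $\eta$ of order $\sqrt\tau$, and for such $\eta$ and small $\tau$ this run never stops. The last step of that proof needs $\eta=O(\tau)$, and then the stopping test no longer forces a small gradient. The shadow of this run is constant, because its two middle values are equal by Lemma 2.

**Sharpness of the step size.** Oscillations at individual walls can add up along the complex. This makes the factor $n$ in the step size necessary.

**Theorem 5.** *Let $n\ge8$ be even, $0<\epsilon\le1/(4\sqrt n)$, and $H\ge7n\delta$. There are a matching-free loss and a point $W_0$, with $M=2$, $L=\epsilon^2/H$ and $\Delta\le4H$, such that:*

1. *if $\eta>17\delta/n$, no iterate of gradient descent is $(\delta,\epsilon)$-near-stationary;*
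2. *if $\eta\le17\delta/n$, no iterate $W_t$ with $t\le nH/(68\delta\epsilon^2)$ is $(\delta,\epsilon)$-near-stationary.*

*The loss is $\mathrm{TotPers}_1$ on a path plus a smooth convex term.*

For this loss $\mu_0=\delta/(2n)$, so Theorem 2 applies to every $\eta\le\delta/(4n)$. The step size threshold is thus optimal up to a constant. The iteration bound $O(n^2M\Delta/(\delta\epsilon^2))$ is optimal for constant steps up to one factor of $n$.

*Proof.* Use degree 0 and let the infinite bar end at a fixed level. The number of components of a sublevel set is its number of vertices minus its number of edges. Integrating over the levels gives
$$\mathrm{TotPers}_1(x)=F(x)-\tfrac12\big(x(1)+x(n)\big)+\text{const},\qquad F(x)=\tfrac12\sum_{i<n}|x(i+1)-x(i)| .$$
Let $\mathbf u=(1,\dots,1)/\sqrt n$. Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{2\epsilon,\max\{0,2\epsilon+Ls\}\}$. Choose the smooth term so that $G(x)=F(x)+\phi(\langle\mathbf u,x\rangle)$. Then A1 and A2 hold with the stated constants, and $\inf G=-2H$.

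Subgradients of $F$ are orthogonal to $\mathbf u$. If $y$ is not constant, the entries of any $g\in\partial F(y)$ sum to at least $1/2$ over the vertices where $y$ is largest. Hence $\|g\|\ge1/(2\sqrt n)>\epsilon$. Also, $\phi'=2\epsilon$ on $[0,\infty)$. A near-stationary point $W$ must therefore satisfy
$$\max_iW(i)-\min_iW(i)\le2\delta\quad\text{and}\quad\langle\mathbf u,W\rangle<\sqrt n\,\delta. \tag{4}$$

Let $\theta=17\delta/n$. Choose $W_0$ with $\langle\mathbf u,W_0\rangle=\sqrt n\delta+H/(2\epsilon)$, and with $W_0(i+1)-W_0(i)$ equal to $\theta$ for odd $i$ and $-\theta/2$ for even $i$. Then $G(W_0)\le9\delta+H$, so $\Delta\le4H$.

Each step lowers $\langle\mathbf u,W_t\rangle$ by at most $2\epsilon\eta$. Together with (4), this proves item 2.

Now let $\eta>\theta$. The gradient of $F$ at $W_0$ has entries $(-1)^ic_i$, where $c_i=\frac12$ at the two ends and $c_i=1$ elsewhere. The first step changes the $i$-th difference by $(-1)^i\eta(c_i+c_{i+1})$, which reverses its sign. The gradient of $F$ is then reversed too, so the differences have period two. Vertices $3$ and $n-1$ always move equally. Thus, for all $t$,
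$$W_t(n-1)-W_t(3)=(n-4)\theta/4\ge17\delta/8 .$$
This violates (4) and proves item 1. ∎

**Topological denoising.** For the following loss, the shadow of plain gradient descent converges at a fixed step size, even when the iterates do not.

**Proposition 1.** *On any complex, let $G(x)=\frac12\|x-y\|^2+\lambda\,\mathrm{TotPers}_1(x)$ and $0<\eta\le1$. The iterates of gradient descent are bounded. For any positive $\mu\ge\sup_t\|W_{t+1}-W_t\|_\infty$, the sequence $(G+\mu\Omega)(z_t)$ never increases, and $z_t$ converges.*

*Proof.* On $C_{\pi_t}$ we have $G(x)=\frac12\|x\|^2-\langle q_t,x\rangle+\text{const}$, with $q_t$ in a finite set. Thus $W_{t+1}=(1-\eta)W_t+\eta q_t$ is bounded. Both $z_t$ and $z_{t+1}$ lie in $C_{\pi_t}$. Also, $W_{t+1}$ is a subgradient at $z_{t+1}$ of the 1-strongly convex function $\frac12\|\cdot\|^2+\mu\Omega$. So $G+\mu\Omega$ changes from $z_t$ to $z_{t+1}$ by at most
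$$\langle W_{t+1}-q_t,\ z_{t+1}-z_t\rangle-\tfrac12\|z_{t+1}-z_t\|^2 .$$
Since $W_{t+1}-q_t=-\frac{1-\eta}{\eta}(W_{t+1}-W_t)$, the inner product is nonpositive by Lemma 2(3). This proves monotonicity and gives $z_{t+1}-z_t\to0$. The accumulation points of the bounded sequence $(z_t)$ therefore form a connected set.

Let $z^*$ be one of them, and let $J$ average coordinates over the level sets of $z^*$. For $z_t$ near $z^*$, equation (2) gives $J(W_t-z_t)=\mu r$, where $r(u)=\sum_w\operatorname{sign}(z^*(u)-z^*(w))$. Using this at times $t$ and $t+1$,
$$J(z_{t+1}-z_t)=J(W_{t+1}-W_t)=\eta\,(Jq_t-Jz_t-\mu r).$$
In the limit along a subsequence, $z^*=Jq-\mu r$. There are finitely many choices of $J$, $q$ and $r$, so the connected set is a single point. ∎

## 6 Conclusion

When filter values are optimized directly, oscillation of the persistence pairing cannot delay gradient descent for more than polynomial time. It disappears under an explicit map that moves each value by less than $n$ times the largest possible step. The analysis gives polynomial rates for deterministic and stochastic descent, a sharp step size threshold, and an exactly monotone variant. We have not closed the gap between $n$ and $n^2$ in the iteration count. Our bounds also do not cover general parametrizations, or matchings recomputed at $W_t$ rather than at its shadow.

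## Appendix A: Proof of Lemma 1

Fix $\pi$. A matching $\gamma$ sends each target point either to its own pair in $\mathcal P_\pi$ or to its nearest diagonal point. The second option has constant cost. A pair whose two values coincide is a diagonal point, so it is never cheaper than the second option. Hence $\min_\gamma G_{\pi,\gamma}=G$ on the whole closed chamber. The topological terms are nonnegative, so A1 holds.

Each pair $(b,d)$ contributes $(f_W(d)-f_W(b))^k$ to the total persistence, and the difference lies in $[0,2]$. This term has partial derivatives bounded by $k2^{k-1}$. Its Hessian has norm at most $2k(k-1)2^{k-2}+k2^{k-1}=k^22^{k-1}$.

A matched pair also contributes a squared distance to a target point. This term has partial derivatives bounded by $4$, and a diagonal Hessian with entries bounded by $6$.

Each term depends only on the two vertices of its pair. A vertex occurs in at most $N$ pairs, because distinct occurrences come from distinct simplices containing it. Summing over the pairs gives A2. ∎

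## Appendix B: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We absorb the noise into an auxiliary sequence, in the spirit of perturbed iterate analysis [15]. Put $\iota=\ln(2nT/p)>1$ and $\alpha=\epsilon^2/(2\cdot10^4\,nM^2\iota)<1$. Define
$$\nu_0=0,\qquad\nu_{t+1}=(1-\alpha)\nu_t+\eta\xi_t,\qquad x_t=W_t+\nu_t .$$
Each coordinate of $\nu_t$ is a sum of martingale differences bounded by $\eta M(1-\alpha)^j$, for $0\le j<t$. The squares of these bounds sum to at most $\eta^2M^2/\alpha$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-p$,
$$\|\nu_t\|_\infty\le\eta M\sqrt{2\iota/\alpha}=\tfrac{200}{201}\,\mu\qquad\text{for all }t<T .$$
Assume this event. We have $\eta M\le\mu/201$ and
$$x_{t+1}=W_t-\eta\nabla G_t(W_t)+(1-\alpha)\nu_t .$$
So $x_t$ and $x_{t+1}$ are both within $\ell_\infty$-distance $\mu$ of $W_t\in C_{\pi_t}$, and $(x_t)$ is a run. With $z_t=P_\mu(x_t)$, its errors are
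$$e_t=\nabla G_t(W_t)-\nabla G_t(z_t)+\alpha\nu_t/\eta .$$
Since $\|W_t-z_t\|_\infty\le n\mu$,
$$\|e_t\|\le Ln^{3/2}\mu+M\sqrt{2n\iota\alpha}\le\frac{\epsilon}{50n}+\frac{\epsilon}{100}\le\frac{\epsilon}{50}.$$
Here $\Lambda=1$, so Lemma 5 applies with $W=W_r$. ∎

*Proof of Theorem 4.* For a smooth loss, this scheme is a linearized Bregman iteration [1, 16], whose descent property is known. Lemma 2(1) is what preserves that property when the pairing changes.

The points $x_t=W_t$ form a run with $e_t=0$. By Lemma 3 and A1, $G(z_t)$ never increases and $z_{t+1}-z_t\to0$. Let $z_{t_j}\to z^*$, and fix $m$. Then $z_{t_j+i}\to z^*$ for $0\le i\le m$. Along a subsequence, each bounded sequence $h_{t_j+i}$ converges, and its limit lies in $\partial G(z^*)$ by Fact 2 and the closed graph property. By Lemma 2(2),
$$\Big\|\frac1m\sum_{i<m}h_{t_j+i}\Big\|=\frac{\|W_{t_j}-W_{t_j+m}\|}{m\eta}\le\frac{\|z_{t_j}-z_{t_j+m}\|+2n^{3/2}\mu}{m\eta}.$$
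So the compact convex set $\partial G(z^*)$ contains a vector of norm at most $2n^{3/2}M/m$. Letting $m\to\infty$ gives $0\in\partial G(z^*)$. ∎
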